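# THE CLIFF HAS NO DIRECTION: A FORWARD–REVERSE UNCERTAINTY PRINCIPLE FOR MODEL COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a Gaussian is repeatedly refitted to its own samples by maximum likelihood, the forward KL divergence from the truth falls off a cliff while the reverse KL grows linearly. We ask whether any learner can protect both directions. For centered Gaussians in dimension $d\ge2$, with $n$ samples per generation, either direction can be held to $O(\log T)$ for $T$ generations with high probability. The product of the two cannot. Its optimal value over all learners is $T^{\theta_d/n}$ up to logarithmic factors, where $\theta_d=2(d-1)/\lfloor d^2/4\rfloor$. For $n\ge2d$ the bounds are uniform in $n$, $d$ and $T$, so a large constant loss per dimension can be sustained for $e^{\Theta(nd)}$ generations and no longer. For expected losses we determine the exponent within a factor $1+O(1/d)$. In the diagonal model, letting the mean move removes the power law, and the optimal two-sided loss is of exact order $(\log T)^3/(\log\log T)^2$.

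## 1 INTRODUCTION

A model trained on its predecessor's output inherits that predecessor's errors and adds its own. Over many generations this produces *model collapse* (Shumailov et al., 2024). For Gaussians, Bertrand et al. (2024) and Suresh et al. (2024) quantified how the variance disappears.

Anonymous (2027) showed that the damage depends on the direction in which it is measured. Under maximum likelihood, the expected reverse KL $D_{\rm KL}(P_t\|P_0)$ is exactly linear in $t$. The expected forward KL $D_{\rm KL}(P_0\|P_t)$ has a *cliff*, first quadratic and then exponential. The asymmetry survives debiasing, and that paper attributes it to the geometry of the KL divergence.

This raises a question: *can a learner choose where the cliff falls, and can it avoid the cliff in both directions at once?* The results above concern particular estimators. Known remedies change the data, by enlarging the samples (Xu et al., 2025) or adding real ones (Turgeman & Tirer, 2026). The minimax bounds of Kanabar & Gastpar (2026) concern discrete distributions with continuing access to real data. We keep the data purely synthetic and optimize over all learners.

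The answer is that *the learner chooses the direction of the cliff, but for a full covariance matrix it cannot remove it*. We know of no earlier matching bounds for this problem.

The closest technical work is on relay chains. Niesen et al. (2007) analyze cascades of discrete channels, and Polyanskiy & Wu (2016) analyze power-constrained additive noise. We borrow their view of a recursion as a cascade in which coding delays the loss of information. Here the noise acts by matrix multiplication, and the only constraint is that every relay stays close to an unknown source.

**Contributions.**

1. **An uncertainty principle** (Theorem 1, Part 1). For every learner, the forward and reverse losses multiply to at least $T^{\theta_d/n}$, up to logarithms.
2. **A matching learner** (Theorem 1, Part 2; Proposition 2). Every split of this product between the directions is attainable, down to a logarithmic floor.
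3. **Mean drift as a remedy** (Theorem 2, Proposition 3). A free mean removes the power law for diagonal covariances, but not for full ones.

## 2 PROBLEM FORMULATION

We consider four families of nondegenerate Gaussians on $\mathbb R^d$. The covariance is *full* or *diagonal*, and the mean is zero (*centered*) or *free*.

**Definition 1 (Recursive learner).** At generation $t$, draw $n$ independent samples from $P_{t-1}$. The learner chooses $P_t$ in the family as a measurable function of these samples, of $t$, and of a random seed. The seed is shared by all generations and is independent of $P_0$. The learner may know the horizon $T$ and the tolerances below, but sees no earlier samples or parameters.

**Definition 2 (Attainable losses).** Fix $\delta\in(0,1)$ and let $F,R\ge1$. The pair $(F,R)$ is *attainable* if some learner guarantees, for every $P_0$ in the family and with probability at least $1-\delta$,
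$$D_{\rm KL}(P_0\|P_t)\le dF\quad\text{and}\quad D_{\rm KL}(P_t\|P_0)\le dR\qquad\text{for all }t\le T.$$
It is *attainable in expectation* if the expected divergences satisfy these bounds. Let $J^*(T)$ be the infimum of the $J$ for which $(J,J)$ is attainable.

As in the mixing analysis of Anonymous (2027), every generation must be accurate, since every generation may be deployed.

## 3 TWO-SIDED COLLAPSE THEORY

### 3.1 Rescaled Estimators: Moving the Cliff

**Proposition 1 (Baseline).** *Let $d=1$ and $n>3$. Use the sample mean and the variance estimate $\kappa^{-1}\sum_i(X_i-\bar X)^2$. Put $\rho_F=\kappa/(n-3)$, $\rho_R=(n-1)/\kappa$ and $m_\kappa=\mathbb E\log(\chi^2_{n-1}/\kappa)$. Then*
$$\mathbb E D_{\rm KL}(P_0\|P_t)=\frac{\rho_F^t-1}{2}+\frac1{2n}\sum_{s=1}^{t}\rho_F^s+\frac{tm_\kappa}2,$$
$$\mathbb E D_{\rm KL}(P_t\|P_0)=\frac{\rho_R^t-1}{2}+\frac1{2n}\sum_{s=0}^{t-1}\rho_R^s-\frac{tm_\kappa}2 .$$

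*Proof.* This is the computation of Anonymous (2027) with a general divisor. The ratio $V_t=\sigma_t^2/\sigma_0^2$ is a product of $t$ independent $\chi^2_{n-1}/\kappa$ variables. Given these, $(\mu_t-\mu_0)/\sigma_0$ is centered with variance $n^{-1}\sum_{s<t}V_s$. Insert $\mathbb EV_s=\rho_R^s$ and $\mathbb E[V_s/V_t]=\rho_F^{t-s}$ into the Gaussian KL formula. □

At $\kappa=n-3$ the forward KL is exactly linear, and the reverse KL has the cliff. The product $\rho_F\rho_R=(n-1)/(n-3)$ does not depend on $\kappa$. This suggests studying the product of the two losses.

### 3.2 Arbitrary Learners: The Exact Exponent

For $d\ge2$, write
$$N=\lfloor d^2/4\rfloor,\qquad \theta_d=\frac{2(d-1)}{N},\qquad \tau=T^{\theta_d/n},\qquad \Lambda=1+\log\tau .$$

**Theorem 1 (Uncertainty principle).** *Consider the centered full-covariance family with $n\ge d\ge2$ and $T\ge1$. There are $c,C>0$, depending only on $\delta$, with the following properties.*

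1. *If $(F,R)$ is attainable, then $FR\ge c\tau/\Lambda^5$. If it is attainable in expectation, then $FR\ge c\tau/\Lambda^7$.*
2. *If $n\ge2d$, $FR\ge C\tau\Lambda^8$ and $\min(F,R)\ge C\Lambda$, then $(F,R)$ is attainable. For $d\le n<2d$ the same holds with $C$ depending also on $d$.*

*Proof sketch.* With probability about $H^{-n}$, all samples have a first coordinate $H$ times smaller than usual. This blurs $d-1$ regression coefficients, creating a bottleneck of volume $H^{d-1}$. Within $T$ generations it occurs with $H\approx T^{1/n}$. The models that meet both tolerances occupy invariant volume about $(FR)^{N/2}$. Comparing the two volumes gives Part 1.

For Part 2, the first generation rounds its estimate to a random codebook of covariance matrices. Later generations decode by a weighted likelihood. Full proofs are in Appendices A.2–A.5. □

**Corollary 1 (Frontier and lifetime).** *In the same family:*

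1. *Fix $n\ge d\ge2$ and $f,r>0$. For large $T$, the pair $(T^f,T^r)$ is attainable if $f+r>\theta_d/n$ and unattainable if $f+r<\theta_d/n$.*
2. *If $n\ge2d$ and $J$ exceeds a constant depending on $\delta$, the longest horizon $T^*$ at which $(J,J)$ is attainable satisfies*
$$\log T^*=\frac{nN}{d-1}\bigl(\log J+O_\delta(\log\log J)\bigr).$$

Both statements follow by taking logarithms in Theorem 1.

**Remark 1 (Dimension helps).** We have $\theta_2=\theta_3=2$, $\theta_4=3/2$ and $\theta_d\sim8/d$. The bottleneck blurs $d-1$ coefficients, while the code stores redundancy in about $d^2/4$. Maximum likelihood gets worse with dimension. It has $\mathbb E\Sigma_t^{-1}=(n/(n-d-1))^t\Sigma_0^{-1}$ for $n>d+1$, so its expected forward loss per dimension exceeds any fixed constant after $O(n/d)$ generations.

**Remark 2 (Attribution).** The triangular group enters as in the Hunt–Stein method (Kiefer, 1957; James & Stein, 1961). Poisson codebooks appear in Anantharam & Baccelli (2015), and expurgation in Gallager (1965). The bottleneck resembles the outage events of Zheng & Tse (2003). Two further steps make our exponents match. The lower bound telescopes the group's modular function over many bottlenecks, and the decoder weights likelihoods by that same function.

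### 3.3 Expected Losses

**Proposition 2.** *Fix $d\ge2$ and $n\ge d+4$ in the centered full-covariance family. There is $C=C(n,d)$ such that, for large $T$, the pair $(F,R)$ is attainable in expectation whenever*
$$\min(F,R)\ge C\log T,\qquad FR\ge C\,T^{\frac{2(d+150)}{N(n-4)}} .$$

*Proof sketch.* We bound the cost of decoding errors and of gaps in the codebook, as well as their probability. The number 150 is not optimized. See Appendix A.6. □

With Theorem 1, this shows that the optimal exponent for expected losses is $\frac{8}{nd}(1+O(1/d))$.

## 4 MEAN DRIFT AS A REMEDY

### 4.1 Diagonal Covariance: The Power Law Disappears

Mean drift and variance contraction contribute equally, at leading order, to the collapse of maximum likelihood (Anonymous, 2027). An optimal learner uses the first to prevent the second.

**Theorem 2 (Cubic-logarithm law).** *Fix $d\ge1$, $n\ge2$ and $\delta$, and let $T\to\infty$.*

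1. *In the centered diagonal family, $J^*(T)\ge T^c$ for some $c>0$.*
2. *In the diagonal family with free mean,*
$$J^*(T)\asymp\frac{(\log T)^3}{(\log\log T)^2}.$$

*Proof sketch.* A sample variance is occasionally wrong by a power of $T$. A sample mean stays within $O(\sqrt{\log T})$ standard deviations. The learner therefore records its variance in the position of its mean. Per coordinate, the noise occupies volume $(\log T)^{3/2}$ and the acceptable models occupy volume $\sqrt J\log J$. See Appendix A.7. □

So even a learner that knows the true mean is zero gains by moving away from it.

### 4.2 Full Covariance: The Power Law Returns

**Proposition 3.** *Fix $n>d\ge2$. In the full-covariance family with free mean,*
$$T^{\frac{d-1}{(n-1)(N+d/2)}-o(1)}\le J^*(T)\le T^{\frac{d-1}{(n-1)N}+o(1)} .$$

*Proof sketch.* The mean multiplies the acceptable volume by at most $O(J^{d/2})$, and the bottleneck volume remains polynomial in $T$. See Appendix A.8. □

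## 5 CONCLUSION

The direction of the cliff is a property of the learner. The constraint shared by all learners is on the product of the two losses, which for centered Gaussians with full covariance grows with exponent $\theta_d/n$.

Three limitations remain. For expected losses, and for full covariance with free mean, our exponents match only within a factor $1+O(1/d)$. We do not treat tolerances below a constant per dimension. Finally, our learners use a shared seed, know which generation saw real data, and are not claimed to be computationally efficient.

## APPENDIX A: FULL PROOFS

### A.1 Group Notation

Identify $\mathcal N(\mu,hh^\top)$ with the map $g:z\mapsto\mu+hz$, where $h$ is lower triangular with positive diagonal. Each of our four families becomes a solvable Lie group $G$.

Write $g_t$ for the model at generation $t$. The tolerances say that $g_t\in g_0K$, where $K=K(F,R)$ is compact and contains the identity. The maximum-likelihood estimate is sufficient and has the form $Y_t=g_{t-1}A_t$, with $A_t$ independent and identically distributed in $G$.

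Let $\nu_L$ be left Haar measure and put $\nu_R(E)=\nu_L(E^{-1})$. Then $d\nu_R=\Delta\,d\nu_L$ for a homomorphism $\Delta:G\to(0,\infty)$, and $\nu_R(xE)=\Delta(x)\nu_R(E)$. Let $\phi$ be the density of $A_t$ with respect to $\nu_R$.

Solvable groups are amenable. Hence, for each compact $E$ and $\gamma>0$, there is a compact $U$ of positive measure with
$$\nu_R(UE)\le(1+\gamma)\nu_R(U)\tag{1}$$
(Emerson & Greenleaf, 1967).

### A.2 The Bottleneck Lemma

**Lemma 1.** *Let $B\subset G$ be compact with $V=\nu_R(B)>0$. Let $0<p\le V\inf_B\phi$, and let $k\ge1$ be an integer. Put*
$$\Omega=\frac{\max_K\Delta}{\min_K\Delta},\qquad \Xi=\Pr(\mathrm{Bin}(T,p)\le k)+\Omega^{1/k}\frac{\nu_L(K)}V .$$

*(a) If a learner has $\Pr(g_t\in g_0K\text{ for all }t\le T)\ge1-\delta$ for every $g_0$, then $\Xi\ge1-\delta$.*

*(b) If a learner has $\Pr(g_t\notin g_0K)\le\varepsilon$ for every $g_0$ and $t\le T$, then $\Xi\ge1-pT\varepsilon$.*

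*Proof.* The law of $A_t$ is a mixture that gives weight $p$ to the uniform law $\nu_R|_B/V$. Call $t$ *marked* when that component is used. The marks are independent of one another and of the past.

Let $\mathcal S$ be the event that $g_{t-1}\in g_0K$ at every marked $t\le T$. Its probability is at least $1-\delta$ in (a), and at least $1-pT\varepsilon$ in (b).

Choose $U$ by (1) with $E=KB$, and draw $g_0$ from $\nu_R|_U/\nu_R(U)$. Condition on the seed and the marks. Suppose there are more than $k$ marks, at times $t_1<t_2<\cdots$, and put $x_j=g_{t_j-1}$.

Given $g_0$ and $x_j=x$, the statistic $y=Y_{t_j}$ has law
$$V^{-1}\mathbf 1\{y\in xB\}\,\Delta(x)^{-1}\nu_R(dy).$$
By sufficiency, $x_{j+1}$ is then drawn from a kernel $Q(y,dx')$ that does not depend on $(g_0,x)$. If $x\in g_0K$, then $y\in UKB$. In the next expectation the factor $\Delta(x)$ cancels, so $x$ can be integrated out:
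$$
\begin{aligned}
\mathbb E\Bigl[\mathbf 1\{x_j,x_{j+1}\in g_0K\}\frac{\Delta(x_j)}{\Delta(x_{j+1})}\Bigr]
&\le\frac1{V\nu_R(U)}\int_{UKB}\nu_R(dy)\int Q(y,dx')\,\frac{\nu_R(x'K^{-1})}{\Delta(x')}\\
&\le(1+\gamma)\frac{\nu_L(K)}V .
\end{aligned}
$$
On $\mathcal S$, the arithmetic–geometric mean inequality gives
$$\frac1k\sum_{j=1}^k\frac{\Delta(x_j)}{\Delta(x_{j+1})}\ge\Bigl(\frac{\Delta(x_1)}{\Delta(x_{k+1})}\Bigr)^{1/k}\ge\Omega^{-1/k}.$$
So the conditional probability of $\mathcal S$ is at most $(1+\gamma)\Omega^{1/k}\nu_L(K)/V$. Add the probability of at most $k$ marks and let $\gamma\to0$. □

### A.3 Three Volumes

In A.3–A.6, $G$ is the centered full-covariance group. Constants in $O(\cdot)$ are absolute in A.3–A.5. We use $N\asymp d^2$, $d\le2N$ and $\theta_d\le\min(2,8/d)$.

For $h\in G$, let $\Sigma=hh^\top$ have log-eigenvalues $a_1\ge\dots\ge a_d$. We normalize
$$\nu_L(dh)=2^d\prod_i h_{ii}^{-i}\,dh=(\det\Sigma)^{-(d+1)/2}d\Sigma,\qquad \Delta(h)=\prod_i h_{ii}^{2i-d-1}.$$
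By the eigenvalue integration formula (Muirhead, 1982, Theorem 3.2.17), the image of $\nu_L$ on ordered vectors $a$ has density
$$v_d\prod_{i<j}2\sinh\frac{a_i-a_j}2,\qquad v_d=\frac{\pi^{d^2/2}}{\Gamma_d(d/2)}=d^{-d^2/4}e^{O(d^2)}.\tag{2}$$
Here $\Gamma_d$ is the multivariate gamma function.

Put $\Psi=\frac12\sum_{i<j}(a_i-a_j)=\frac12\sum_i(d+1-2i)a_i$. Then (2) is at most $v_de^\Psi$. In terms of leading principal submatrices,
$$\Delta^{-1}=(\det\Sigma)^{-(d-1)/2}\prod_{j<d}\det\Sigma_{[j]}.$$
By interlacing, $\det\Sigma_{[j]}$ lies between the products of the $j$ smallest and the $j$ largest eigenvalues. Hence
$$|\log\Delta|\le\Psi.\tag{3}$$

**The acceptable set.** Let $\ell=\log(576FR)$. Since $x-1-\log x\ge x/2-\log2$, every element of $K$ has
$$\operatorname{tr}\Sigma\le6dR,\qquad \operatorname{tr}\Sigma^{-1}\le6dF.\tag{4}$$
The positive numbers among $(d+1-2i)/N$ sum to one and are at most $4/d$. The same holds for the absolute values of the negative ones. Jensen's inequality on each group gives
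$$\frac{2\Psi}N\le\log\frac{4\operatorname{tr}\Sigma}d+\log\frac{4\operatorname{tr}\Sigma^{-1}}d\le\ell .$$
By (4), the ordered vectors $a$ fill volume at most $(\ell+2\log d)^d/d!\le(e\ell)^d$. Therefore
$$\nu_L(K)\le v_d(e\ell)^de^{N\ell/2},\qquad \Omega\le e^{N\ell}.\tag{5}$$

**The rounding window.** Let $F_0,R_0\ge1$ with $F_0R_0\ge e^3$. Define $K_0$ by requiring $a_i\in[\log R_0-1,\log R_0]$ for $i\le\lfloor d/2\rfloor$, and $a_i\in[-\log F_0,1-\log F_0]$ otherwise.

Each of the $N$ pairs from different groups contributes at least a constant times $\sqrt{F_0R_0}$ to (2). Within each group, confine the $a_i$ to alternate subintervals of length $1/(2d)$, so that $a_i-a_j\ge(j-i)/(2d)$. These pairs together contribute at least $\prod_{j\le d}(j-1)!/(2d)^{j-1}\ge e^{-2d^2}$. Thus
$$\nu_L(K_0)\ge v_de^{-O(d^2)}(F_0R_0)^{N/2}.\tag{6}$$

**The bottleneck.** For $H\ge1$, define $B_H$ by
$$h_{11}\in[1/H,2/H],\qquad h_{ii}\in[1,2]\ \ (i>1),\qquad |h_{ij}|\le d^{-1/2}\ \ (i>j).$$
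Its Lebesgue volume is $H^{-1}(2/\sqrt d)^{d(d-1)/2}$. On it, $\nu_R$ has Lebesgue density $H^de^{O(d^2)}$.

By Bartlett's decomposition, the entries of $A_t$ are independent, with $nA_{ii}^2\sim\chi^2_{n-i+1}$ and $\sqrt nA_{ij}\sim\mathcal N(0,1)$ for $i>j$. On $B_H$ we have $\|h\|_{\rm F}^2\le5d$, so their joint Lebesgue density there is at least $e^{-O(nd)}n^{d(d-1)/4}H^{-(n-1)}$. Since $n\ge d$, there is an absolute $C_1$ with
$$V=\nu_R(B_H)=v_de^{O(d^2)}H^{d-1},\qquad V\inf_{B_H}\phi\ge e^{-C_1nd}H^{-n}.\tag{7}$$

### A.4 Proof of Theorem 1, Part 1

We may assume $FR\le\tau$, so that $\ell\le7\Lambda$. Set
$$k=\lceil\Lambda\rceil,\qquad M=\frac8{1-\delta},\qquad p=\frac{Mk}T,\qquad H=e^{-C_1d}\Bigl(\frac T{Mk}\Bigr)^{1/n}.$$
We claim that $FR\ge cH^{\theta_d}\Lambda^{-4}$. This is trivial if $H<1$.

If $H\ge1$, then (7) allows us to apply Lemma 1(a) with $B=B_H$. Chebyshev's inequality bounds the binomial term by $4/M=(1-\delta)/2$. By (5), $\Omega^{1/k}\le e^{7N}$. Hence
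$$\frac{1-\delta}2\le e^{O(d^2)}\Lambda^d(FR)^{N/2}H^{-(d-1)}.$$
Raising this to the power $2/N$ proves the claim. Since $d\theta_d\le8$ and $\theta_d\le n$, we also have $H^{\theta_d}\ge c\tau/\Lambda$. This gives $FR\ge c\tau/\Lambda^5$.

Now let $(F,R)$ be attainable in expectation. Run the same argument for $K(128kF,128kR)$, with $M=16$ and Lemma 1(b). Markov's inequality gives $\varepsilon=1/(64k)$, so $pT\varepsilon=1/4$. The binomial term is also at most $1/4$. We obtain $(128k)^2FR\ge c\tau/\Lambda^5$. □

### A.5 Proof of Theorem 1, Part 2

Let $p_x$ be the density of the model $x$. The affinity $\int\sqrt{p_xp_{x'}}$ equals $\beta(x^{-1}x')$, where
$$\beta(h)=\frac{(\det\Sigma)^{1/4}}{\det((I+\Sigma)/2)^{1/2}}=\prod_i\cosh(a_i/2)^{-1/2}=\beta(h^{-1}).$$
The next integral is a special value of the Berezin transform's symbol (Unterberger & Upmeier, 1994, treat the Hermitian case). We give a direct proof.

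**Lemma 2.** *For $s>d-1$,*
$$\mathcal I(s):=\int\Delta^{1/2}\beta^s\,d\nu_L=\frac{2^{ds/2}\pi^{d(d-1)/2}}{\Gamma_d(s/2)}\,\Gamma\Bigl(\frac{s-d+1}4\Bigr)^{2d}.$$

*Proof.* Write the matrix variable in the multivariate gamma integral as $u^\top u$ with $u\in G$. This gives
$$\Gamma_d(s/2)\det(I+hh^\top)^{-s/2}=\int(\det u)^se^{-\|u\|_{\rm F}^2-\|uh\|_{\rm F}^2}\Delta(u)\,\nu_L(du).$$
Let $\chi(h)=\Delta(h)^{1/2}(\det h)^{s/2}$ and $Z=\int\chi(h)e^{-\|h\|_{\rm F}^2}\nu_L(dh)$. By left invariance, $\int\chi(h)e^{-\|uh\|_{\rm F}^2}\nu_L(dh)=Z/\chi(u)$. Also $(\det u)^s\Delta(u)=\chi(u)^2$. Tonelli's theorem gives $\mathcal I(s)=2^{ds/2}Z^2/\Gamma_d(s/2)$.

In $Z$, every diagonal entry carries the same power $(s-d-1)/2$. So $Z=\pi^{d(d-1)/4}\Gamma((s-d+1)/4)^d$. □

In particular, for $0<\epsilon\le1$,
$$\mathcal I(d-1+\epsilon)\le v_de^{O(d^2)}\epsilon^{-2d}.\tag{8}$$

**Step 1: The codebook.** Fix $s\in(d-1,d]$ and $\eta,\lambda>0$, and put $w=\Delta^{1/2}\beta^s$. The seed is a Poisson process $\Pi$ on $G$ with intensity $\lambda\nu_L$. Delete $x\in\Pi$ if
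$$\sum_{x'\in\Pi\setminus\{x\}}w(x^{-1}x')>\eta,$$
and call the surviving set $\mathcal C$.

Distinct $x,x'\in\mathcal C$ satisfy $\beta(x^{-1}x')^{2s}=w(x^{-1}x')\,w(x'^{-1}x)\le\eta^2$. Hence, for every $x\in\mathcal C$ and $q\ge s$,
$$\sum_{x'\in\mathcal C\setminus\{x\}}(\Delta^{1/2}\beta^q)(x^{-1}x')\le\eta^{q/s}.\tag{9}$$

**Step 2: Decoding.** Each generation $t\ge2$ outputs a maximizer of $\Delta(x')\prod_ip_{x'}(X_i)$ over $x'\in\mathcal C$, or the identity if there is none.

Suppose the data come from $x\in\mathcal C$. Apply Markov's inequality to the square root of the ratio of scores. It shows that $x'$ scores at least as high as $x$ with probability at most $(\Delta^{1/2}\beta^n)(x^{-1}x')$. By (9), only finitely many $x'$ do so almost surely. Thus a maximizer exists, and it differs from $x$ with probability at most $\eta^{n/s}$.

Take $s=d-1+1/\Lambda$ and $\eta=(\delta/(4T))^{s/n}$. If $g_1\in\mathcal C$, then $g_1=\dots=g_T$ except with probability $\delta/4$. This choice satisfies
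$$1/\eta\le(4/\delta)T^{s/n}\le(4/\delta)(e\tau)^{N/2}.\tag{10}$$

**Step 3: Rounding.** Generation 1 outputs a point of $\mathcal C\cap Y_1K_0$, or the identity if there is none. Take $F_0R_0=C_2\tau\Lambda^8$, $b=\log(4/\delta)$ and $\lambda=b/\nu_L(K_0)$.

Since $Y_1$ is independent of $\Pi$, the window $Y_1K_0$ misses $\Pi$ with probability $\delta/4$. The Mecke formula (Last & Penrose, 2017, Chapter 4) states that
$$\mathbb E\sum_{x\in\Pi}f(x,\Pi\setminus\{x\})=\lambda\int\mathbb Ef(x,\Pi)\,\nu_L(dx)\qquad(f\ge0).$$
With Markov's inequality, it bounds the expected number of deleted points in the window by $b\lambda\mathcal I(s)/\eta$. By (6), (8) and (10), this is at most
$$(4b^2/\delta)\,e^{O(d^2)}\Lambda^{2d-4N}C_2^{-N/2}.$$
For $C_2=C_2(\delta)$ large enough, it is at most $\delta/4$.

**Step 4: The losses.** For $n\ge2d$, the Wishart moments give
$$\mathbb E\operatorname{tr}(A_1A_1^\top)=d,\qquad \mathbb E\operatorname{tr}(A_1A_1^\top)^{-1}=\frac{dn}{n-d-1}\le4d.$$
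So both traces are at most $C_3d$ except with probability $\delta/4$, where $C_3=20/\delta$. For $d\le n<2d$ they are almost surely finite, and some $C_3(\delta,d)\ge1$ works.

Outside the four exceptional events, $g_0^{-1}g_t=A_1h$ with $h\in K_0$ for all $1\le t\le T$. Its covariance $\Sigma$ has $\operatorname{tr}\Sigma\le C_3dR_0$ and $\operatorname{tr}\Sigma^{-1}\le C_3dF_0$. Therefore
$$2D_{\rm KL}(P_t\|P_0)\le\operatorname{tr}\Sigma+d\log\frac{\operatorname{tr}\Sigma^{-1}}d\le dC_3R_0+d\log(C_3F_0),\tag{11}$$
and symmetrically for the forward KL.

If the constant $C$ in the theorem is large, we can choose $1\le F_0\le F/C_3$ and $1\le R_0\le R/C_3$ with product $C_2\tau\Lambda^8$. The logarithms in (11) and its forward analogue are then at most $C\Lambda\le\min(F,R)$. Both tolerances hold. □

### A.6 Proof of Proposition 2

Constants now depend on $n$ and $d$, and $T$ is large. Use the codebook and decoder of A.5 with
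$$u=T^{1/(n-4)},\quad s=d,\quad \eta=u^{-d},\quad (F_0R_0)^{N/2}=u^{d+150},\quad b=\lambda\nu_L(K_0)=\log^2T.$$
By (6), $\lambda\mathcal I(d)/\eta\le u^{-144}$.

**Decoding errors.** In operator norm, $\|h^{\pm1}\|^2\le4\beta(h)^{-4}$. By (9) with $q=n-4$, one step from any codeword has
$$\mathbb E\|(g_{t-1}^{-1}g_t)^{\pm1}\|^2\le1+4/T.$$
By submultiplicativity, $\mathbb E\|(g_1^{-1}g_t)^{\pm1}\|^2\le e^4$ for $t\le T$, conditionally on the seed and on generation 1.

**Gaps.** Define windows $W_j=u^{8j}Y_1K_0$ for $j\ge0$. Generation 1 uses the first window $W_{j^*}$ that meets $\mathcal C$. We claim that, given $Y_1$,
$$\Pr(j^*\ge m)\le u^{-17m}\qquad(m\ge1).\tag{12}$$

Let $z(h)=\log\det(hh^\top)$. By (3), $\Delta^{1/2}\le e^{(d-1)\|a\|_1/4}$. Also $\beta\le2^{d/2}e^{-\|a\|_1/4}$. Hence $w(h)\le Ce^{-|z(h)|/4}$.

On $W_j$ we have $z=z_0+16dj\log u+O(1)$, with $z_0$ independent of $j$. So the windows are disjoint, and for $x_j\in W_j$,
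$$w(x_j^{-1}x)/\eta\le Cu^{d-4d|j-\zeta(x)|},\qquad \zeta(x)=\frac{z(x)-z_0}{16d\log u}.$$

Fix a finite index set $S$ and points $x_j\in W_j$ for $j\in S$. The last bound has two consequences. The other fixed points contribute at most $\eta/2$ to the deletion sum of $x_j$. Moreover,
$$\varphi(x):=\sum_{j\in S}\min\{1,w(x_j^{-1}x)/\eta\}\le2\qquad\text{for all }x.$$
If every $x_j$ is deleted from $\Pi\cup\{x_i:i\in S\}$, then $\sum_{x\in\Pi}\varphi(x)\ge|S|/2$.

We have $\lambda\int\varphi\,d\nu_L\le|S|u^{-144}$, and convexity gives $u^{72\varphi}-1\le u^{144}\varphi/2$. The Poisson exponential formula and Markov's inequality therefore bound the probability of this event by $(e^{1/2}u^{-36})^{|S|}$. Apply the Mecke formula once for each window. The probability that every $W_j$, $j\in S$, contains a deleted point is at most
$$(be^{1/2}u^{-36})^{|S|}\le u^{-35|S|}.$$

If $j^*\ge m$, then at least half of the first $m$ windows miss $\Pi$, or at least half contain a deleted point. So $\Pr(j^*\ge m)\le2^m(e^{-bm/2}+u^{-35m/2})$, which proves (12).

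**The losses.** By (12), $\mathbb E[u^{16j^*}\mid Y_1]\le2$. Write $g_0^{-1}g_t=A_1(Y_1^{-1}g_1)(g_1^{-1}g_t)$ and condition successively. Its covariance satisfies $\mathbb E\operatorname{tr}\Sigma\le CR_0$ and $\mathbb E\operatorname{tr}\Sigma^{-1}\le CF_0$. Take expectations in the first inequality of (11), apply Jensen's inequality, and choose $F_0,R_0$ as in Step 4. □

### A.7 Proof of Theorem 2

Let $L=\log T$. Constants depend on $n,d,\delta$. With free mean, the group is a product of $d$ copies of $\{(\mu,\sigma):\sigma>0\}$. On each copy,
$$d\nu_L=\frac{d\mu\,d\sigma}{\sigma^2},\qquad \Delta=\sigma,\qquad \phi\propto\sigma^{n-1}e^{-n(\mu^2+\sigma^2)/2}.$$

**Lower bounds.** We may assume $J\le T$. On $K(J,J)$, each coordinate has $|\mu|\le\sigma\sqrt{2dJ}$ and $|\log\sigma^2|\le\log(6dJ)$. Hence
$$\nu_L(K)\le C\bigl(\sqrt J\log(6dJ)\bigr)^d,\qquad \Omega\le(6dJ)^d.$$
Let $B$ be the product of the sets $\{\mu^2\le L/(2nd),\ e^{-L/(4nd)}\le\sigma\le1\}$. Then $V\asymp L^{3d/2}$ and $\inf_B\phi\ge cT^{-1/2}$.

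Apply Lemma 1(a) with $p=T^{-1/2}$ and $k=\lceil T^{1/4}\rceil$. The binomial term tends to zero and $\Omega^{1/k}\to1$. We get $\sqrt J\log(6dJ)\ge cL^{3/2}$, so $J\ge cL^3/\log^2L$.

In the centered family, drop $\mu$. Then $\Delta=1$, and each factor of $\phi$ is proportional to $\sigma^ne^{-n\sigma^2/2}$. Now $V\asymp L^d$ and $\nu_L(K)\le\log^d(6dJ)$. The same $p$ and $k$ give $\log(6dJ)\ge cL$, which proves Part 1.

**Upper bound.** Treat the coordinates separately, each with failure probability $\delta/d$. Let
$$E=\{|\mu|\le2\sqrt L,\ |\log\sigma|\le2L\}.$$
Gaussian and chi-squared tail bounds give $\Pr(A_t\notin E)=o(1/T)$.

Take a Poisson process of intensity $\lambda\nu_L$. Delete $x$ if another point $x'$ has at least as large a scale and $xE\cap x'E\ne\emptyset$. The surviving regions $xE$ are disjoint. Each generation $t\ge2$ outputs the codeword whose region contains $Y_t$, if there is one. Starting from a codeword, no error occurs, with probability $1-o(1)$.

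If $x'$ deletes $x$, then $x^{-1}x'=(\mu,\sigma)$ satisfies $1\le\sigma\le e^{4L}$ and $|\mu|\le4\sqrt L\,\sigma$. This set has $\nu_L$-measure $32L^{3/2}$.

Generation 1 picks a codeword in $Y_1W$, where
$$W=\{J_0^{-1/2}\le\sigma\le1,\ |\mu|\le\sqrt{J_0}\,\sigma\},\qquad \nu_L(W)=\sqrt{J_0}\log J_0 .$$
Set $\lambda=b/\nu_L(W)$. By the Mecke formula, this step fails with probability at most $e^{-b}+32b^2L^{3/2}/\nu_L(W)$. We make this as small as required by choosing a large constant $b$, and then $J_0=CL^3/\log^2L$.

Finally, $A_1$ lies in a fixed compact set with probability as close to one as required. On that set, every $(\mu,\sigma)\in A_1W$ has $\mu^2$, $\mu^2/\sigma^2$ and $\sigma^{\pm2}$ all $O(J_0)$. Both divergences are therefore $O(J_0)$. □

### A.8 Proof of Proposition 3

Again let $L=\log T$, with constants depending on $n,d,\delta$.

**Lower bound.** Assume $J\le T$. The left and right Haar measures are $(\det h)^{-1}d\mu\,\nu_L(dh)$ and $d\mu\,\nu_R(dh)$. The forward tolerance gives $\|h^{-1}\mu\|^2\le2dJ$, and $h$ itself meets the centered tolerances. By (5), the acceptable set has left measure $O(J^{N+d/2}L^d)$. By (4) and (5), $\log\Omega=O(L)$.

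Take $B=\{\|\mu\|\le1\}\times B_H$. Bartlett's decomposition now has $n-1$ degrees of freedom, so $V\asymp H^{d-1}$ and $V\inf_B\phi\ge cH^{-(n-1)}$. Apply Lemma 1(a) with
$$k=\lceil L\rceil,\qquad p=\frac{8k}{(1-\delta)T},\qquad H=(c/p)^{1/(n-1)}.$$
It gives $J^{N+d/2}L^d\ge c'(T/L)^{(d-1)/(n-1)}$.

**Upper bound.** Form $n-1$ orthonormal contrasts of each sample. They are independent centered Gaussians with the current covariance. Run the learner of A.5 on them, with both tolerances equal to $J_0=T^{(d-1)/((n-1)N)+o(1)}$ and failure probability $\delta/2$. On success, its triangular factor equals one fixed $x$ at every generation $t\ge1$.

For the mean, let $h_t$ be the current triangular factor. Round $h_t^{-1}\bar X$ to the lattice $4\sqrt L\,\mathbb Z^d$ and multiply by $h_t$. With probability $1-o(1)$, every standardized sample-mean error has all coordinates below $2\sqrt L$ in absolute value. On both events the mean never changes after generation 1, and
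$$\mu_1-\mu_0=h_0\xi+x\xi',\qquad \|\xi\|^2+\|\xi'\|^2=O(L).$$
By (4), $\|(h_0^{-1}x)^{\pm1}\|^2=O(J_0)$. So the mean adds $O(LJ_0)$ to each divergence. □
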